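# Strong stability of Markov perfect equilibrium under finite model approximation of general-sum Markov games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A general-sum Markov game with a large or continuous state space is usually solved by replacing it with a smaller, finite model. A Markov perfect equilibrium (MPE) of the model is known to be an approximate MPE of the true game. Subramanian, Sinha, and Mahajan asked whether its value is also close to that of an exact MPE. It need not be, even for arbitrarily fine discretizations of a two-player game.

We show two results on when it is. First, fix compact state and action spaces and any atomless transition law that is continuous in total variation. For a residual set of continuous rewards, every approximate MPE is close to an exact MPE, and every exact MPE is close to an MPE of every sufficiently fine discretization. Thus, generically, discretization neither creates nor loses equilibria. Second, fix the finite model and let the true game be unknown. We attach an amplification rate to each MPE of the model. If the rate is below one, every game that the model approximates well has an exact MPE within a constant multiple of the modeling error, whatever its number of states. For almost all models this condition is also necessary, and on an open set of models no MPE satisfies it.

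## 1 Introduction

Markov games (Shapley, 1953) describe players whose actions determine both their current rewards and the evolution of a common state. In applications the state records quantities such as capital, demand, or a resource stock. The analyst discretizes some of these, omits others, estimates the resulting finite model, and computes a Markov perfect equilibrium (MPE). That equilibrium is then reported as a prediction about the true game.

**Approximate equilibria and approximations of equilibria.** The usual justification is a robustness theorem. If the rewards and transitions of the model are close to the true ones, then an MPE of the model is an $\alpha$-MPE of the true game, with $\alpha$ small (Whitt, 1980; Nowak, 1985; Subramanian et al., 2021; Saldi et al., 2024). This bounds the gain from deviating. It does not say that any equilibrium of the true game resembles the computed one.

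Subramanian et al. (2021) raise this point. They ask whether the value of the computed profile is close to the value of some MPE of the true game, prove that it is for two-player zero-sum games, and leave the general case open. When the two games share a fixed finite state space, compactness gives a qualitative positive answer (cf. Anderson, 1986). We study the case in which the model has fewer states than the true game. Compactness then fails, because equilibria of finer and finer models can switch faster and faster between different modes of play. Their limits are equilibria with public randomization, which need not resemble any MPE.

**Main results.** The question has two forms, depending on which game is held fixed.

- *The true game is fixed and the model is refined.* Theorem 1 shows that, for generic rewards, every approximate MPE is close to an exact one in both strategies and values. It also shows that every exact MPE is recovered by every discretization scheme. The transition law is not perturbed, and there are no concavity or separability assumptions.
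- *The model is fixed and only its errors are known.* Theorem 2 gives a criterion, computed from the model alone, for every compatible true game to have a nearby exact MPE. The criterion is necessary and sufficient for almost all models.

**Other notions of stability.** Doraszelski and Escobar (2010) show that in almost all finite Markov games every MPE is regular and moves continuously with the payoffs. Their state space is finite and fixed. Theorem 1 is a counterpart for continuous states and actions. Theorem 2 shows that their conclusion fails on an open set of games once perturbations may split states. Maskin and Tirole (2001) allow perturbations that change the state space and prove generic robustness for finite horizons.

For continuous state spaces an MPE may fail to exist (Levy, 2013; Levy and McLennan, 2015). Existence is known with public randomization (Nowak and Raghavan, 1992) and under structural conditions on the transitions (Duggan, 2012; He and Sun, 2017). Theorem 1 entails existence for the rewards it covers, but existence does not give stability. The transition law of Sec. 5.1 admits an MPE for every reward, and stability still fails for some rewards.

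**Sources of the techniques.** We use Harsanyi's (1973) regularity theorem and a category argument in the style of Fort (1950). Replacing a mixture by fast switching and then correcting the error is familiar from differential inclusions (De Blasi and Pianigiani, 1982). Lemma 2 is a variant of the invariance of essential equilibria under duplication of strategies (Govindan and Wilson, 2005). The amplification rate is a Markovian version of the 1-radius of a set of matrices (see Jungers and Protasov, 2011), and our passage from linear to nonlinear instability is the classical one (Henry, 1981, Sec. 5.1). Besanko et al. (2010) study a related spectral condition, for convergence of the Pakes–McGuire algorithm.

**Organization.** Sec. 2 states the model and the results. Sec. 3 collects background results, and Sec. 4 contains the main proofs. Sec. 5 gives three examples, and Sec. 6 concludes.

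**Notation.** We write $|\cdot|$ for the maximum norm on a Euclidean space, and $\|\cdot\|$ for supremum norms and the induced operator norms. Products of metric spaces carry the maximum metric. For a family $\mathcal K$ of functions, or a single function,
$$\omega_{\mathcal K}(t)=\sup\{|f(y)-f(y')| : f\in\mathcal K,\ d(y,y')\le t\}.$$
This tends to zero with $t$ when $\mathcal K$ is a compact set of continuous functions on a compact space. A set is *residual* if it contains a countable intersection of dense open sets.

## 2 System model and strong stability

### 2.1 Preliminaries on one-shot games

There are $N$ players. Player $i$ has a compact metric action set $\mathcal A^i$, possibly finite, of diameter at most one. Let $\mathcal A=\prod_i\mathcal A^i$. Let $X$ be the set of profiles of mixed actions, and let $d(x,y)$ be the largest of the Wasserstein distances between $x^i$ and $y^i$. Then $X$ is compact and has diameter at most one.

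A *one-shot game* is a continuous function $g:\mathcal A\to\mathbb R^N$. We write $g(x)$ for the expected payoff under $x\in X$, and
$$\operatorname{gap}(g,x)=\max_i\max_{a^i}\,[g^i(a^i,x^{-i})-g^i(x)].$$
The set of Nash equilibria is $\operatorname{NE}(g)=\{x:\operatorname{gap}(g,x)=0\}$. An *$h$-net* is a product $B=\prod_iB^i$ of finite sets $B^i\subset\mathcal A^i$ such that every $a^i$ is within $h$ of $B^i$.

**Definition 1.** An equilibrium $x$ of a finite one-shot game $g$ is *smooth* if there is a $C^2$ map $u\mapsto x(u)$, defined for small payoff perturbations $u$, such that $x(0)=x$ and $x(u)$ is the only equilibrium of $g+u$ in a fixed neighborhood of $x$. We call this map the *branch* through $x$. The game is *regular* if all its equilibria are smooth.

A regular game has finitely many equilibria, since they are isolated points of a compact set.

### 2.2 Markov games and finite models

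A Markov game $\mathscr G$ has a standard Borel state space $\mathcal S$, a transition law $\mathsf P(\cdot\mid s,a)$, a bounded Borel reward $r:\mathcal S\times\mathcal A\to\mathbb R^N$, and a discount factor $\gamma\in(0,1)$. Both $r$ and $\mathsf P$ are continuous in $a$, the latter in total variation. We write $\mathsf PV(s,a)=\int V(s')\,\mathsf P(ds'\mid s,a)$.

A (stationary Markov) *profile* is a Borel map $\pi:\mathcal S\to X$. Its value and action-value functions are
$$V_\pi(s)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t r(S_t,A_t)\,\Big|\,S_0=s\Big],\qquad Q_\pi=(1-\gamma)r+\gamma\mathsf PV_\pi .$$
For a function $Q$ on $\mathcal S\times\mathcal A$, we write $Q(s)$ for the one-shot game $Q(s,\cdot)$, and $Q(s,x)$ for its expected payoff.

**Definition 2.** A profile $\pi$ is an *$\alpha$-MPE* if $V^i_\pi(s)\ge V^i_{(\tilde\pi^i,\pi^{-i})}(s)-\alpha$ for all states $s$, players $i$, and stationary strategies $\tilde\pi^i$. An *MPE* is a $0$-MPE.

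**Definition 3.** Let $\hat{\mathscr G}$ be a finite game with the same players and discount factor as $\mathscr G$. Its states are the cells of a finite Borel partition $\hat{\mathcal S}$ of $\mathcal S$, and its action sets are finite sets $\hat{\mathcal A}^i\subset\mathcal A^i$. It is an *$(\varepsilon,\delta)$-approximation* of $\mathscr G$ if, for all $c\in\hat{\mathcal S}$, $s\in c$, and $a\in\hat{\mathcal A}$,
$$|r(s,a)-\hat r(c,a)|\le\varepsilon,\qquad \tfrac12\sum_{c'\in\hat{\mathcal S}}\big|\mathsf P(c'\mid s,a)-\hat{\mathsf P}(c'\mid c,a)\big|\le\delta .$$
When $\mathcal S$ is a metric space, $\hat{\mathscr G}$ is an *$h$-discretization* if it is an $(h,h)$-approximation, its cells have diameter at most $h$, and $\hat{\mathcal A}$ is an $h$-net.

Profiles and functions on $\hat{\mathcal S}$ are viewed as piecewise constant on $\mathcal S$. Values computed in the model carry a hat. Every finite game has an MPE (Fink, 1964).

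### 2.3 Strong stability of a fixed game

In this subsection we fix $\gamma$, $\mathsf P$, and a probability measure $\mu$ satisfying the following.

**(A1)** $\mathcal S$ is a compact metric space, and $(s,a)\mapsto\mathsf P(\cdot\mid s,a)$ is continuous in total variation.

**(A2)** $\mu$ is atomless, and every $\mathsf P(\cdot\mid s,a)$ has a density with respect to $\mu$.

For example, any jointly continuous transition density on a cube will do. Let $\mathcal R=C(\mathcal S\times\mathcal A;\mathbb R^N)$, with the supremum norm, and let $\mathscr G_r$ be the game with reward $r\in\mathcal R$. By uniform continuity, $\mathscr G_r$ has $h$-discretizations for every $h>0$.

Put $D(\pi,\pi')=\int d(\pi(s),\pi'(s))\,\mu(ds)$. Two profiles are *$\eta$-close* in $\mathscr G_r$ if
$$D(\pi,\pi')\le\eta,\qquad \int|V_\pi-V_{\pi'}|\,d\mu\le\eta,\qquad \|Q_\pi-Q_{\pi'}\|\le\eta .$$

**Theorem 1.** *Under (A1) and (A2), there is a residual set $\mathcal R^*\subset\mathcal R$ such that the following hold for every $r\in\mathcal R^*$ and $\eta>0$.*

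*(a) There is $\alpha>0$ such that every $\alpha$-MPE of $\mathscr G_r$ is $\eta$-close to an MPE of $\mathscr G_r$.*

*(b) There is $h>0$ such that every MPE of every $h$-discretization is $\eta$-close to an MPE of $\mathscr G_r$.*

*(c) For every MPE $\pi$ of $\mathscr G_r$, there is $h>0$ such that every $h$-discretization has an MPE that is $\eta$-close to $\pi$.*

The theorem and the next three corollaries are proved in Sec. 4. In the corollaries, $r\in\mathcal R^*$.

**Corollary 1 (Convergence of equilibrium payoffs).** *Let $\hat{\mathscr G}_n$ be $h_n$-discretizations with $h_n\to0$, and let $\mu_0\ll\mu$ be an initial distribution. The sets $\{\int\hat V_{\hat\pi}\,d\mu_0:\hat\pi\text{ is an MPE of }\hat{\mathscr G}_n\}$ converge in Hausdorff distance to $\{\int V_\pi\,d\mu_0:\pi\text{ is an MPE of }\mathscr G_r\}$.*

**Corollary 2 (Model-based learning).** *Let $h$ be as in Theorem 1(b). Take an $h/2$-discretization obtained by evaluating $r$ and $\mathsf P$ at one state in each cell. Replace its transitions by empirical frequencies from*
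$$n\ge 2h^{-2}\big(|\hat{\mathcal S}|\log2+\log(|\hat{\mathcal S}||\hat{\mathcal A}|/p)\big)$$
*samples per state-action pair. With probability at least $1-p$, every MPE of the empirical game is $\eta$-close to an exact MPE of $\mathscr G_r$.*

An *equilibrium with public randomization* consists of profiles $\pi_1,\dots,\pi_n$, Borel probability weights $w_j(s)$, and a bounded Borel function $V$. With $Q=(1-\gamma)r+\gamma\mathsf PV$, they must satisfy $\pi_j(s)\in\operatorname{NE}(Q(s))$ and $V(s)=\sum_jw_j(s)Q(s,\pi_j(s))$ for all $s$.

**Corollary 3 (Public randomization is not needed).** *The function $Q$ of every equilibrium with public randomization is a uniform limit of action-value functions of MPEs.*

### 2.4 Instance dependent bounds for a fixed model

We now fix a finite game $\hat{\mathscr G}$ and an MPE $\hat\pi$, with value $\hat V$ and action-value function $\hat Q$. The true game has the same finite action sets and an arbitrary state space. We do not assume (A1) or (A2).

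**Definition 4.** The MPE $\hat\pi$ is *robust to refinement* if for every $\eta>0$ there is $h>0$ with the following property. Every game of which $\hat{\mathscr G}$ is an $(h,h)$-approximation has an MPE $\pi$ with $\sup_s d(\pi(s),\hat\pi(s))\le\eta$.

Suppose that each $\hat\pi(c)$ is a smooth equilibrium of $\hat Q(c)$, with branch $x_c$. Let $v_c(u)=(\hat Q(c)+u)(x_c(u))$ be the payoff along the branch. Define $N\times N$ matrices $H_{c,a}$ by $v_c'(0)u=\sum_aH_{c,a}u(a)$. Put $\Lambda_0=1$ and
$$\Lambda_n=\gamma^n\max_{c_0}\sum_{a_0,c_1,\dots,a_{n-1},c_n}\ \prod_{k<n}\hat{\mathsf P}(c_{k+1}\mid c_k,a_k)\ \big\|H_{c_0,a_0}\cdots H_{c_{n-1},a_{n-1}}\big\| .$$
This sequence is submultiplicative. The *amplification rate* of $\hat\pi$ is
$$\varrho(\hat\pi)=\lim_n\Lambda_n^{1/n}=\inf_{n\ge1}\Lambda_n^{1/n}.$$
If some $\hat\pi(c)$ is not smooth, we set $\varrho(\hat\pi)=\infty$.

**Theorem 2.** *(a) Suppose $\varrho(\hat\pi)<1$. There are constants $K,h_0>0$, depending only on $\hat{\mathscr G}$ and $\hat\pi$, such that if $\hat{\mathscr G}$ is an $(\varepsilon,\delta)$-approximation of $\mathscr G$ with $\varepsilon,\delta\le h_0$, then $\mathscr G$ has an MPE $\pi$ with*
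$$\sup_s d(\pi(s),\hat\pi(s))+\|V_\pi-\hat V\|\le K(\varepsilon+\delta).$$

*(b) If $\hat\pi$ is an isolated MPE and $1<\varrho(\hat\pi)<\infty$, then $\hat\pi$ is not robust to refinement. This holds even if the true game is required to be finite, with $\delta=0$.*

*(c) For every $\hat{\mathsf P}$ and Lebesgue almost every $(\hat r,\gamma)$, an MPE $\hat\pi$ is robust to refinement if and only if $\varrho(\hat\pi)<1$.*

### 2.5 Discussion of the results

**Remark 1.** In Theorem 1, genericity cannot be dropped (Sec. 5.1), and total variation cannot be replaced by Wasserstein distance (Sec. 5.3). Nor can $D$ be replaced by the uniform distance. To see this, consider one player with two actions on $\mathcal S=[0,1]$, whose actions do not affect the transitions. Suppose the reward difference changes sign, which is an open condition. Choosing the worse action at a state where the difference is tiny gives an approximate MPE that differs at that state from every MPE.

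**Remark 2.** The condition $\varrho<1$ is certified by a single inequality $\Lambda_n<1$. For a strict pure MPE, $H_{c,a}$ is the identity at the equilibrium action and zero elsewhere, so $\varrho=\gamma$. Amplification comes from mixing. A small change in one player's continuation payoff forces the others to adjust their mixtures, and that adjustment can change her current payoff by more.

## 3 Background results

### 3.1 Stability of one-shot games

For fixed finite action sets, all games outside a closed set of Lebesgue measure zero are regular (Harsanyi, 1973; van Damme, 1991, Secs. 2.5–2.6). The next lemmas let us use this fact with compact action sets.

Call $g$ *peaked* on a net $B$ if, for every $i$ and $a^i$, there is $b^i\in B^i$ with
$$g^i(a^i,\cdot)\le g^i(b^i,\cdot)-d(a^i,B^i).$$

**Lemma 1.** *Let $\mathcal K$ be a compact set of one-shot games and $B$ an $h$-net. There is a one-shot game $e$, vanishing on $B$, such that $\|e\|\le\omega_{\mathcal K}(2h)+h$ and $g-e$ is peaked on $B$ for every $g\in\mathcal K$.*

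*Proof.* The function $\bar\omega(t)=\int_1^2\omega_{\mathcal K}(ut)\,du$ is continuous, vanishes at zero, and lies between $\omega_{\mathcal K}(t)$ and $\omega_{\mathcal K}(2t)$. Take $e^i(a)=\bar\omega(d(a^i,B^i))+d(a^i,B^i)$, and let $b^i$ be a point of $B^i$ nearest to $a^i$. ∎

Let $B$ and $\hat{\mathcal A}$ be nets. Let $t>0$ be such that distinct points of each $B^i$ are more than $2t$ apart. The *cluster* of $b\in B^i$ is the set of points of $\hat{\mathcal A}^i$ within $t$ of $b$. Let $\Sigma$ be the set of families $\sigma=(\sigma^i_b)$, where $\sigma^i_b$ is a distribution on the cluster of $b$. For a game $\hat g$ on $\hat{\mathcal A}$ and a mixed profile $x$ on $B$, define
$$\hat g_\sigma(b)=\hat g(\sigma^1_{b^1},\dots,\sigma^N_{b^N}),\qquad (x\sigma)^i=\sum_{b\in B^i}x^i(b)\,\sigma^i_b .$$
Then $\hat g(x\sigma)=\hat g_\sigma(x)$ and $d(x\sigma,x)\le t$.

**Lemma 2.** *Suppose that $g$ is peaked on $B$, that $\hat{\mathcal A}$ is an $h$-net with $h\le t$, that $\|\hat g-g|_{\hat{\mathcal A}}\|\le\varepsilon$, and that $2\varepsilon+\omega_g(h)\le t$. Then, for $\sigma\in\Sigma$:*

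*(a) $\|\hat g_\sigma-g|_B\|\le\varepsilon+\omega_g(t)$.*

*(b) If $x\in\operatorname{NE}(\hat g_\sigma)$, and each $\sigma^i_b$ is a best reply within its cluster to $(x\sigma)^{-i}$, then $x\sigma\in\operatorname{NE}(\hat g)$.*

*Proof.* Part (a) is immediate. For (b), an action in the cluster of $b$ earns at most $\hat g^i_\sigma(b,x^{-i})\le\hat g^i_\sigma(x)$. Now let $a^i$ lie in no cluster. Take $b^i$ from the definition of a peaked game, and take $\hat b^i\in\hat{\mathcal A}^i$ within $h$ of $b^i$. Then $\hat b^i$ lies in a cluster, and
$$\hat g^i(a^i,\cdot)\le\hat g^i(\hat b^i,\cdot)+2\varepsilon+\omega_g(h)-t\le\hat g^i(\hat b^i,\cdot).\qquad∎$$

Call $g$ *$(\eta,h)$-stable* if the following holds. For every $h$-net $\hat{\mathcal A}$ and every game $\hat g$ on it with $\|\hat g-g|_{\hat{\mathcal A}}\|\le h$, every $x$ with $\operatorname{gap}(g,x)\le h$ is within $\eta$ of an equilibrium of $\hat g$.

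Let $\mathcal H_\eta$ be the set of games that are $(\eta,h)$-stable for some $h>0$. Any game within $h/4$ of an $(\eta,h)$-stable game is $(\eta,h/2)$-stable. Hence $\mathcal H_\eta$ is open, and a single $h$ serves for any compact subset of it.

**Lemma 3.** *If $g$ is peaked on $B$ and $g|_B$ is regular, then $g\in\mathcal H_\eta$ for every $\eta>0$.*

*Proof.* Equilibria of $g$ are supported on $B$, so they belong to the finite set $\operatorname{NE}(g|_B)$. By compactness, for small $h$ every profile with gap at most $h$ is within $\eta/3$ of one of them, say $x_0$.

Choose $t\le\eta/3$ and then $h$ so small that Lemma 2 applies with $\varepsilon=h$, and that each branch moves by at most $\eta/3$ on the ball of radius $h+\omega_g(t)$. For $\sigma\in\Sigma$, let $x$ be the equilibrium of $\hat g_\sigma$ on the branch through $x_0$. Map $\sigma$ to the set of within-cluster best replies to $x\sigma$. Kakutani's theorem gives a fixed point. At that point, $x\sigma$ is an equilibrium of $\hat g$ within $2\eta/3$ of $x_0$. ∎

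### 3.2 Basic properties of Markov games

The next two lemmas are variations of standard results. They are proved in Appendix A.

**Lemma 4.** *Let $V$ be bounded and Borel, and let $Q=(1-\gamma)r+\gamma\mathsf PV$. Suppose that $|Q(s,\pi(s))-V(s)|\le\beta$ for all $s$. Then $\|V_\pi-V\|\le\beta/(1-\gamma)$. If also $\operatorname{gap}(Q(s),\pi(s))\le\beta'$ for all $s$, then $\pi$ is a $(2\beta+\beta')/(1-\gamma)$-MPE. Conversely, every $\alpha$-MPE satisfies $\operatorname{gap}(Q_\pi(s),\pi(s))\le\alpha$ for all $s$.*

**Lemma 5.** *Assume (A1) and (A2), and let $r\in\mathcal R$.*

*(a) The closure $K_M$ of $\{\mathsf PV:\|V\|\le M\}$ is a compact convex subset of $\mathcal R$. The transition densities form a compact subset of $L^1(\mu)$. The quantity $\kappa(t)=\sup\{\mathsf P(E\mid s,a):s\in\mathcal S,\ a\in\mathcal A,\ \mu(E)\le t\}$ tends to zero with $t$.*

*(b) For every $\eta>0$ there is $\eta'>0$ such that profiles with $D(\pi,\pi')\le\eta'$ are $\eta$-close.*

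*(c) For every $\alpha>0$ there is $h>0$ such that every MPE $\hat\pi$ of every $h$-discretization is an $\alpha$-MPE of $\mathscr G_r$, with $\|V_{\hat\pi}-\hat V_{\hat\pi}\|\le\alpha$.*

*(d) If $\pi_k$ is an $\alpha_k$-MPE, $\alpha_k\to0$, and $\pi_k$ converges $\mu$-almost everywhere, then the limit agrees almost everywhere with an MPE.*

Part (c) is the robustness theorem of Whitt (1980) and Subramanian et al. (2021), in the form we need.

### 3.3 Weights and labelings

Let $\Theta_n$ be the set of Borel maps from $\mathcal S$ to the distributions on $\{1,\dots,n\}$, up to $\mu$-null sets. It is separable in the norm $\|\theta\|_1=\int\sum_j|\theta_j|\,d\mu$. It is compact and metrizable in the weak\* topology of $L^\infty(\mu)^n$. A *labeling* is a Borel map $\xi:\mathcal S\to\{1,\dots,n\}$, identified with its vector of indicators in $\Theta_n$. We use two standard facts.

**(F1)** For every compact $\mathcal F\subset L^1(\mu)$ and $\zeta>0$, there is a finite partition such that all its finite refinements $\mathcal C$ satisfy $\|f-\mathbb E_\mu[f\mid\mathcal C]\|_1\le\zeta$ for $f\in\mathcal F$. To see this, approximate a finite net of $\mathcal F$ by simple functions.

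**(F2)** Labelings are weak\* dense in $\Theta_n$. This follows from (F1), because an atomless measure lets us split each set of a partition in any prescribed proportions.

## 4 Proof of the main results

### 4.1 Road map of the proof

For a profile $\pi$, define
$$\lambda_r(\pi)=\lim_{h\to0}\ \sup_{\hat{\mathscr G}}\ \inf_{\hat\pi}\ D(\pi,\hat\pi),$$
where $\hat{\mathscr G}$ ranges over the $h$-discretizations of $\mathscr G_r$, and $\hat\pi$ over the MPEs of $\hat{\mathscr G}$. This function is 1-Lipschitz with respect to $D$.

The main step is to show that, for generic $r$, $\lambda_r$ is uniformly small on $\alpha$-MPEs as $\alpha\to0$. An approximate MPE can then be moved slightly to an MPE of a much finer model, which is a much better approximate MPE. Repeating this gives a sequence that converges to an exact MPE.

Sec. 4.2 shows that, for generic rewards, the one-shot games are stable at most states whatever the continuation value. Sec. 4.3 introduces *templates*, which are piecewise constant mixtures of smooth equilibria. For an open set of rewards, every labeling that imitates the mixture is near an MPE of every fine discretization. Sec. 4.4 fits a template to any sequence of approximate MPEs, after an arbitrarily small change of reward. Sec. 4.5 removes that change by a category argument. Theorem 2 is proved separately in Sec. 4.6.

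### 4.2 Generic stability of the one-shot games

**Proposition 1.** *There is a residual set $\mathcal R_0\subset\mathcal R$ such that, for all $r\in\mathcal R_0$, all $M,\eta>0$, and all $Q\in(1-\gamma)r+\gamma K_M$,*
$$\mu\{s:Q(s)\notin\mathcal H_\eta\}<\eta. \tag{1}$$

*Proof.* By monotonicity, it suffices to fix $M$ and $\eta$ and show that the set of $r$ satisfying (1) for all such $Q$ is open and dense. The left side of (1) is upper semicontinuous in $Q$, because $\mathcal H_\eta$ is open. Since $K_M$ is compact, the set is open.

For density, fix $r$ and $h>0$. Let $\mathcal K=(1-\gamma)r+\gamma K_M$ and let $B$ be an $h$-net. Let $Z$ be a closed null set containing the non-regular games on $B$.

The games $Q(s)|_B$, for $Q\in\mathcal K$ and $s\in\mathcal S$, form a bounded set. Put $\psi=(1-\operatorname{dist}(\cdot,Z)/t)_+$. For small $t$, the average of $\psi(Q(s)|_B+u)$ over the cube $\|u\|\le h$ is below $\eta/4$, for all $Q$ and $s$. Since $\psi$ is Lipschitz, a fine grid $u_1,\dots,u_n$ in the cube satisfies
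$$\frac1n\sum_j\psi(Q(s)|_B+u_j)<\frac\eta2\qquad\text{for all }Q\in\mathcal K,\ s\in\mathcal S.$$

The functions $s\mapsto\psi(Q(s)|_B+u_j)$ form a compact subset of $L^1(\mu)$. By (F2), some labeling $\xi$ therefore satisfies
$$\int\psi\big(Q(s)|_B+u_{\xi(s)}\big)\,\mu(ds)<\frac{3\eta}4\qquad\text{for all }Q\in\mathcal K.$$
By the theorems of Lusin and Tietze, there is $u\in\mathcal R$ with $\|u\|\le h$ and $u(s)|_B=u_{\xi(s)}$ outside a set of measure at most $\eta/4$. So, for each $Q\in\mathcal K$, the game $(Q+u)(s)|_B$ is regular outside a set of measure less than $\eta$.

Apply Lemma 1 to the games $(Q+u)(s)$. It gives $e$ with $\|e\|\le\omega_{\mathcal K}(2h)+3h$. By Lemma 3, the reward $r+(u-e)/(1-\gamma)$ has the required property. It tends to $r$ as $h\to0$. ∎

### 4.3 Templates

A *template* on an $h$-net $B$ assigns to each state $s$:

- a game $g(s)$ on $B$;
- smooth equilibria $x_1(s),\dots,x_n(s)$ of $g(s)$, with repetitions allowed;
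- probability weights $w_1(s),\dots,w_n(s)$.

These assignments are Borel and take finitely many values. Write $x_j(s,u)$ for the branches, and $v_j(s,u)=(g(s)+u)(x_j(s,u))$ for their payoffs. A labeling $\xi$ determines the profile $x_\xi(s)=x_{\xi(s)}(s)$.

Put $V^\circ=\sum_jw_jv_j(\cdot,0)$. For small $z\in\mathcal R$, define
$$\Phi(z)=\gamma\mathsf P\Big[s\mapsto\sum_jw_j(s)\,v_j\big(s,z(s)|_B\big)-V^\circ(s)\Big]\in\mathcal R .$$
Then $\Phi(0)=0$. Only finitely many $C^2$ functions $v_j(s,\cdot)$ occur, so $\Phi$ is Fréchet differentiable at zero, with derivative
$$Lz=\gamma\mathsf P\Big[s\mapsto\sum_jw_j(s)\,v_j'(s,0)\,z(s)|_B\Big].$$
The operator $L$ is compact by Lemma 5(a). The template is *nondegenerate* if $I-L$ is invertible.

**Lemma 6.** *Given a template, put $f^i(s,a)=g^i(s,(x_1^i(s),a^{-i}))$. Replace $g$ by $g^\tau=g-\tau f$, and $w$ by $w^\tau=(1-\tau)w+\tau(1,0,\dots,0)$. For all small $\tau>0$, the result is a nondegenerate template with the same branches.*

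*Proof.* Since $f^i$ does not depend on $a^i$, subtracting it changes no best reply. So the branches are unchanged, and the new operator $L_\tau$ is a polynomial in $\tau$ with compact coefficients.

Consider $\tau=1$, where only the first branch has weight. Fix $s$, write $x=x_1(s)$, and let $\dot x$ be the derivative of this branch in direction $u$. Put $\bar g=g(s)-f(s)$. The derivative of player $i$'s payoff is
$$u^i(x)+\sum_{k}\bar g^i(\dot x^k,x^{-k}).$$
The terms with $k\ne i$ vanish, because $\bar g^i(x^i,\cdot)\equiv0$. For $k=i$, the entries of $\dot x^i$ sum to zero. They vanish off the support of $x^i$, where the corresponding probabilities are at their minimum. Player $i$ is indifferent on the support, so this term vanishes too. Hence $\|L_1\|\le\gamma$, and $I-L_1$ is invertible.

The analytic Fredholm theorem (Steinberg, 1968) says that if $L_\tau$ is an entire family of compact operators and $I-L_\tau$ is invertible for one $\tau$, then it is invertible outside a discrete set. Apply it to the complexification of $L_\tau$. ∎

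**Proposition 2.** *Take a nondegenerate template on an $h$-net $B$, a reward $r\in\mathcal R$, and $\zeta\in(0,1]$. Put*
$$Q^\circ=(1-\gamma)r+\gamma\mathsf PV^\circ,\qquad\Delta=\sup_s\|g(s)-Q^\circ(s)|_B\|,\qquad E=3\Delta+\omega_{Q^\circ}(2h)+h+2\zeta .$$
*There are $r^*\in\mathcal R$ with $\|r^*-r\|\le E/(1-\gamma)$, a neighborhood $\mathcal O$ of $r^*$, and a weak\* open neighborhood $\mathcal U$ of $w$ such that*
$$\lambda_{r'}(x_\xi)\le\zeta\qquad\text{for all }r'\in\mathcal O\text{ and all labelings }\xi\in\mathcal U .$$

*Proof.* **Step 1: the reward and the neighborhoods.** Let $\Gamma=\|(I-L)^{-1}\|$ and $M=\|Q^\circ\|+E+2$. Choose $\rho\in(0,\zeta]$ so that the branches are defined and move by at most $\zeta/3$ on $\|u\|\le2\rho$, and
$$\|\Phi(z)-Lz\|\le\rho/(2\Gamma)\qquad\text{for }\|z\|\le\rho. \tag{2}$$
On that ball $|v_j|\le M$. Let $\ell\ge1$ bound the derivatives of the $v_j(s,\cdot)$ there. Put
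$$\varepsilon_0=\frac{\rho}{6\Gamma},\qquad \mathcal Z=\{z\in(I-L)^{-1}K_{2M+\ell}:\|z\|\le\rho\}.$$
The set $\mathcal Z$ is compact and convex, and contains zero.

The products of a transition density with a function $s\mapsto v_j(s,z(s)|_B)$, for $z\in\mathcal Z$, form a compact subset of $L^1(\mu)^N$. So there is a weak\* open neighborhood $\mathcal U$ of $w$ such that
$$\Big\|\mathsf P\Big[\sum_j(\xi_j-w_j)\,v_j(\cdot,z(\cdot)|_B)\Big]\Big\|\le\varepsilon_0\qquad\text{for }\xi\in\mathcal U,\ z\in\mathcal Z. \tag{3}$$

Choose $\beta\in(0,\zeta/6]$ with $2M\kappa(2\beta)\le\varepsilon_0$. By the theorems of Lusin and Tietze, there are a compact set $\mathcal S_1$ with $\mu(\mathcal S_1)\ge1-\beta$, and $q\in\mathcal R$ with $\|q\|\le\Delta$, such that $Q^\circ+q=g$ on $\mathcal S_1\times B$. Apply Lemma 1 to the games $(Q^\circ+q+z)(s)$, for $z\in\mathcal Z$ and $s\in\mathcal S$. It gives $e$ with $\|e\|\le\omega_{Q^\circ}(2h)+2\Delta+2\rho+h$. Set
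$$r^*=r+\frac{q-e}{1-\gamma},\qquad Q^*=(1-\gamma)r^*+\gamma\mathsf PV^\circ=Q^\circ+q-e .$$
Then $\|q-e\|\le E$, and $Q^*=g$ on $\mathcal S_1\times B$. Every game $(Q^*+z)(s)$ with $z\in\mathcal Z$ is peaked on $B$.

Let $\omega^*$ be the modulus of the compact family $\mathcal Z\cup(Q^*+\mathcal Z)$, and let $\varepsilon_1=\min\{\rho/2,\varepsilon_0/(3\ell)\}$. Choose a cluster radius $t\le\zeta/3$ for $B$ with $\omega^*(t)\le\varepsilon_1$. Put $\varepsilon=\min\{t/4,\varepsilon_1\}$, and let $\mathcal O$ be the open ball of radius $\varepsilon/2$ around $r^*$.

**Step 2: a fixed point problem in the discretization.** Fix $r'\in\mathcal O$ and a labeling $\xi\in\mathcal U$. Choose finitely many disjoint compact subsets of $\mathcal S_1$, on each of which the template and $\xi$ are constant, whose union $T$ has measure at least $1-2\beta$. Let $h'\le t$ be smaller than the distances between these sets, with
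$$(2M+1)h'\le\varepsilon/2,\qquad \omega^*(h')\le t/2.$$

Let $\hat{\mathscr G}$ be any $h'$-discretization of $\mathscr G_{r'}$. Call a cell *good* if it meets $T$, and *bad* otherwise. Pick a point $s_c$ in each cell $c$, with $s_c\in T$ when $c$ is good. The unknowns are:

- a function $z\in\mathcal Z$;
- a function $\hat V:\hat{\mathcal S}\to[-M,M]^N$;
- an element $\sigma_c\in\Sigma$ for each good cell;
- a mixed profile $y_c$ on $\hat{\mathcal A}$ for each bad cell.

They range over a compact convex set. Define a game on $\hat{\mathcal A}$ for each cell by
$$\hat g_c=(1-\gamma)\hat r(c)+\gamma\hat{\mathsf P}\hat V(c)+\big[z-\gamma\mathsf P(\hat V-V^\circ)\big](s_c). \tag{4}$$
Whatever the unknowns are,
$$\|\hat g_c-(Q^*+z)(s_c)|_{\hat{\mathcal A}}\|\le\|r'-r^*\|+(2M+1)h'\le\varepsilon .$$
In particular, $\|\hat g_c\|\le M$.

At a good cell, put $u_c=(\hat g_c)_{\sigma_c}-g(s_c)$. Lemma 2(a) gives
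$$\|u_c-z(s_c)|_B\|\le2\varepsilon_1\le\rho. \tag{5}$$
So $\|u_c\|\le2\rho$, and we may define $y_c=x_{\xi(s_c)}(s_c,u_c)\,\sigma_c$. At every cell, put $U(c)=\hat g_c(y_c)$.

Now update the unknowns. Replace $\hat V$ by $U$. At a good cell, replace $\sigma_c$ by the within-cluster best replies to $y_c$ in $\hat g_c$. At a bad cell, replace $y_c$ by the best replies to $y_c$ in $\hat g_c$. Replace $z$ by
$$z^+=(I-L)^{-1}\big[\gamma\mathsf P(U-V^\circ)-Lz\big].$$
This correspondence has a closed graph and nonempty convex values.

**Step 3: $z^+$ lies in $\mathcal Z$.** The bracket belongs to $K_{2M+\ell}$, so only the norm needs checking. Let $s\in T$ lie in the cell $c$. The template and $\xi$ agree at $s$ and $s_c$, so $U(c)=v_{\xi(s)}(s,u_c)$. By (5),
$$|U(c)-v_{\xi(s)}(s,z(s)|_B)|\le\ell\,(2\varepsilon_1+\omega^*(h'))\le\varepsilon_0 .$$
Off $T$ the difference is at most $2M$, and the transition probability of the complement of $T$ is at most $\kappa(2\beta)$. Together with (3), this gives
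$$\|\gamma\mathsf P(U-V^\circ)-\Phi(z)\|\le3\varepsilon_0=\rho/(2\Gamma).$$
By (2), $\|z^+\|\le\rho$.

**Step 4: the fixed point is an MPE.** The Kakutani–Fan–Glicksberg theorem (Glicksberg, 1952) gives a fixed point. There $\hat V=U$ and $z=\gamma\mathsf P(\hat V-V^\circ)$, so the bracket in (4) vanishes. Each $y_c$ is an equilibrium of $\hat g_c$, by Lemma 2(b) at good cells and directly at bad ones. Its payoff is $\hat V(c)$. By Lemma 4, $y$ is an MPE of $\hat{\mathscr G}$. Finally,
$$D(y,x_\xi)\le2\beta+t+\zeta/3\le\zeta.\qquad∎$$

### 4.4 Fitting a template to approximate equilibria

For each $\eta\in(0,1)$, fix a Borel partition $X_1,\dots,X_m$ of $X$ into sets of diameter at most $\eta$. The *pattern* of a profile $\pi$ is the labeling $\chi_\pi$ with $\pi(s)\in X_{\chi_\pi(s)}$. A sequence of profiles *follows* $\theta\in\Theta_m$ if its patterns converge weak\* to some $\theta'$ with $\|\theta'-\theta\|_1\le\eta$.

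Let $O(\eta,\theta)$ be the interior of the set of rewards $r'$ such that
$$\limsup_k\lambda_{r'}(\pi'_k)\le10\eta\qquad\text{for every sequence }(\pi'_k)\text{ that follows }\theta .$$

**Proposition 3.** *Let $r\in\mathcal R_0$. Let $\pi_k$ be an $\alpha_k$-MPE of $\mathscr G_r$, with $\alpha_k\to0$. If $(\pi_k)$ follows $\theta$, then $r$ lies in the closure of $O(\eta,\theta)$.*

*Proof.* Let $\bar\theta$ be the limit of the patterns. Passing to a subsequence, $Q_{\pi_k}$ converges uniformly to some $Q\in(1-\gamma)r+\gamma K_{\|r\|}$. Fix $\zeta\in(0,\eta]$. Below, $o(1)$ denotes a bound that vanishes as $\zeta\to0$.

**Step 1: the template.** By Proposition 1, there are a compact set $\mathcal S_0$ with $\mu(\mathcal S_0)\ge1-\zeta$, and $h\in(0,\zeta]$, such that $Q(s)$ is $(\zeta,h)$-stable for all $s\in\mathcal S_0$. Let $B$ be an $h$-net. Using (F1), choose a finite partition $\mathcal C$ of $\mathcal S$ such that:

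- $\mathcal S_0$ is a union of sets of $\mathcal C$;
- $Q(s)$ varies by at most $h/2$ on each set of $\mathcal C$;
- $\|f-\mathbb E_\mu[f\mid\mathcal C]\|_1\le\zeta$ for $f=\bar\theta$ and for every transition density $f$.

Regular games are dense. So we can choose regular games $g(s)$ on $B$, constant on each set of $\mathcal C$, with $\|g(s)-Q(s)|_B\|\le h$. Let $x_1(s),\dots,x_n(s)$ list all the equilibria of $g(s)$, in the same order throughout each set of $\mathcal C$.

Fix $k$ so large that $\pi=\pi_k$ satisfies
$$\alpha_k+2\|Q_\pi-Q\|\le h,\qquad\|\mathbb E_\mu[\chi_\pi-\bar\theta\mid\mathcal C]\|_1\le\eta .$$
By Lemma 4, $\operatorname{gap}(Q(s),\pi(s))\le h$. Let $\xi_0(s)$ be the least index minimizing $d(\pi(s),x_j(s))$. Stability gives
$$d(\pi(s),x_{\xi_0}(s))\le\zeta\qquad\text{for }s\in\mathcal S_0. \tag{6}$$
Complete the template with the weights $w=\mathbb E_\mu[\xi_0\mid\mathcal C]$, taking arbitrary constant weights on the null sets of $\mathcal C$.

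**Step 2: the template nearly fits $r$.** Put $\tilde V(s)=g(s,x_{\xi_0}(s))$. Then $V^\circ=\mathbb E_\mu[\tilde V\mid\mathcal C]$ almost everywhere. Moving the conditional expectation onto the transition density gives
$$\|\mathsf PV^\circ-\mathsf P\tilde V\|\le\zeta(\|r\|+1).$$
By (6) and uniform continuity of $Q$ on $\mathcal S\times X$, we have $|\tilde V-V_\pi|=o(1)$ on $\mathcal S_0$. The complement of $\mathcal S_0$ has transition probability at most $\kappa(\zeta)$. Hence $\|\mathsf PV^\circ-\mathsf PV_\pi\|=o(1)$. In the notation of Proposition 2, it follows that $\|Q^\circ-Q\|$, $\Delta$, and $E$ are all $o(1)$.

Apply Lemma 6 with $\tau\in(0,\zeta]$. This changes $g$ and $V^\circ$ by $o(1)$, so $E$ remains $o(1)$. Proposition 2 now gives $r^*$ with $\|r^*-r\|=o(1)$, a neighborhood $\mathcal O$ of $r^*$, and a neighborhood $\mathcal U$ of $w^\tau$. It remains to show that $r^*\in O(\eta,\theta)$.

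**Step 3: the template serves every sequence that follows $\theta$.** Let $r'\in\mathcal O$. Let $(\pi'_k)$ follow $\theta$, with limiting pattern $\theta'$. Since $\|\theta'-\bar\theta\|_1\le2\eta$,
$$\|\theta'-\mathbb E_\mu[\chi_\pi\mid\mathcal C]\|_1\le4\eta. \tag{7}$$

Consider the following experiment. Draw $s$ from $\mu$, and draw $s'$ from $\mu$ conditioned on the set of $\mathcal C$ that contains $s$. Put $l=\chi_\pi(s')$. Put $j=\xi_0(s')$, except that with probability $\tau$ we reset $j$ to 1. Given $s$, the label $j$ has law $w^\tau(s)$. Finally, draw $l'$ with conditional law $\theta'(s)$, maximally coupled with $l$ given $s$. Let $R_s(j\mid l')$ be a Borel version of the conditional law of $j$ given $(s,l')$.

Put $\bar d_s(l',j)=\sup_{x\in X_{l'}}d(x,x_j(s))\le1$. If $s\in\mathcal S_0$, $l=l'$, and $j$ was not reset, then $\bar d_s(l',j)\le\eta+\zeta$ by (6). By (7), the remaining cases have probability at most $\zeta+4\eta+\tau$. Therefore
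$$\int\sum_{l',j}\theta'_{l'}(s)\,R_s(j\mid l')\,\bar d_s(l',j)\,\mu(ds)\le8\eta .$$

Define $\vartheta^k\in\Theta_n$ by $\vartheta^k_j(s)=R_s(j\mid\chi_{\pi'_k}(s))$. The patterns converge weak\* to $\theta'$, so $\vartheta^k\to w^\tau$ weak\*. For large $k$ we thus have
$$\vartheta^k\in\mathcal U,\qquad\int\sum_j\vartheta^k_j(s)\,d(\pi'_k(s),x_j(s))\,\mu(ds)<9\eta .$$
For fixed $k$, both conditions are weak\* open. By (F2), some labeling $\xi$ satisfies both. Then
$$\lambda_{r'}(\pi'_k)\le D(\pi'_k,x_\xi)+\lambda_{r'}(x_\xi)\le10\eta .$$
This holds for every $r'\in\mathcal O$, so $r^*\in O(\eta,\theta)$. Let $\zeta\to0$. ∎

### 4.5 Proofs of Theorem 1 and its corollaries

For each $\eta\in\{1/2,1/3,\dots\}$, choose a countable $\|\cdot\|_1$-dense subset of $\Theta_m$. Remove from $\mathcal R_0$ the boundaries of the corresponding open sets $O(\eta,\theta)$. The boundary of an open set is closed and nowhere dense, so the remaining set $\mathcal R^*$ is residual.

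Fix $r\in\mathcal R^*$. We claim that
$$\lim_{\alpha\to0}\ \sup\{\lambda_r(\pi):\pi\text{ is an }\alpha\text{-MPE of }\mathscr G_r\}=0. \tag{8}$$
Suppose not. Then, for one of the chosen $\eta$, there are $\alpha_k$-MPEs $\pi_k$ with $\alpha_k\to0$ and $\lambda_r(\pi_k)\ge11\eta$. By weak\* compactness, a subsequence follows one of the chosen $\theta$. By Proposition 3, $r$ lies in the closure of $O(\eta,\theta)$. It is not on the boundary, so $r\in O(\eta,\theta)$. Along the subsequence we get $\limsup_k\lambda_r(\pi_k)\le10\eta$, a contradiction.

For part (a), let $\eta>0$ and take $\eta'$ from Lemma 5(b). By (8), choose $\alpha_k\downarrow0$ so that $\lambda_r<2^{-k}\eta'$ on all $\alpha_k$-MPEs. Let $\pi_1$ be any $\alpha_1$-MPE.

Given an $\alpha_k$-MPE $\pi_k$, every sufficiently fine discretization has an MPE $\pi_{k+1}$ with $D(\pi_k,\pi_{k+1})\le2^{-k}\eta'$. By Lemma 5(c), we can take the discretization so fine that $\pi_{k+1}$ is an $\alpha_{k+1}$-MPE of $\mathscr G_r$. The distances sum to at most $\eta'$, so the sequence converges almost everywhere. By Lemma 5(d), there is an MPE $\pi$ with $D(\pi_1,\pi)\le\eta'$. This proves (a) with $\alpha=\alpha_1$.

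Part (b) follows from (a) and Lemma 5(c). For part (c), (8) gives $\lambda_r(\pi)=0$ for every MPE $\pi$, and Lemma 5(b) applies. ∎

*Proof of Corollary 1.* By Theorem 1(b) and Lemma 5(c), all equilibrium payoffs of $\hat{\mathscr G}_n$ are uniformly near equilibrium payoffs of $\mathscr G_r$ for large $n$. Conversely, the equilibrium payoffs of $\mathscr G_r$ form a bounded subset of $\mathbb R^N$. Apply Theorem 1(c) to finitely many MPEs whose payoffs form a fine net of that set. ∎

*Proof of Corollary 2.* By Hoeffding's inequality, the frequency of a given union of cells exceeds its probability by more than $h/2$ with probability at most $e^{-nh^2/2}$. Take a union bound over $2^{|\hat{\mathcal S}|}|\hat{\mathcal S}||\hat{\mathcal A}|$ such events. With probability at least $1-p$, the empirical game is an $h$-discretization. ∎

*Proof of Corollary 3.* By (F2), take labelings $\xi_k\to w$ weak\*. Put $\pi'_k(s)=\pi_{\xi_k(s)}(s)$ and $V_k(s)=Q(s,\pi'_k(s))$. Then $V_k\to V$ weak\*, so $\mathsf PV_k\to\mathsf PV$ pointwise, and uniformly by Lemma 5(a). Lemma 4, applied to $V_k$, shows that $\pi'_k$ is an $\alpha_k$-MPE with $\alpha_k\to0$, and that $Q_{\pi'_k}\to Q$. Now use Theorem 1(a). ∎

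### 4.6 Proof of Theorem 2

Suppose that $\varrho=\varrho(\hat\pi)<\infty$. Choose $\rho_0>0$ and $\ell\ge1$ such that, on $\|u\|\le\rho_0$, the branches $x_c$ are $\ell$-Lipschitz and the first two derivatives of $v_c$ are bounded by $\ell$.

For a true game $\mathscr G$, define an operator on bounded Borel functions $u:\mathcal S\to\mathbb R^N$ by
$$Ju(s)=\gamma\sum_aH_{c,a}\,\mathsf Pu(s,a),\qquad s\in c .$$
Expand $J^k$ over sequences of actions and cells. For given actions, a sequence of cells has probability at most $\prod_j(\hat{\mathsf P}(c_{j+1}\mid c_j,a_j)+\delta)$. Hence, for $\delta\le1$,
$$\|J^k\|\le\Lambda_k+C_k\delta, \tag{9}$$
where $C_k$ does not depend on $\mathscr G$.

**Part (a).** Choose $n$ with $\Lambda_n\le1/4$. For small $\delta$, (9) gives $\|J^n\|\le1/2$ and
$$\|(I-J)^{-1}\|\le\Gamma:=2+2\sum_{k<n}\Lambda_k .$$
For $s\in c$, put $e(s)=[(1-\gamma)r+\gamma\mathsf P\hat V](s)-\hat Q(c)$. Then $\|e\|\le\varepsilon+2\delta\|\hat r\|$. Define
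$$F(u)(s)=v_c\big(e(s)+\gamma\mathsf Pu(s)\big)-\hat V(c).$$

Let $\rho=\min\{\rho_0/2,1/(4\Gamma\ell)\}$, and take $h_0$ so small that also $2\Gamma\ell\|e\|\le\rho$. On the ball $\|u\|\le\rho$, the map $F-J$ has Lipschitz constant at most $2\ell\rho\le1/(2\Gamma)$. Moreover, $\|F(0)\|\le\ell\|e\|$. So $(I-J)^{-1}(F-J)$ is a $\frac12$-contraction of the ball into itself. Its fixed point satisfies $u=F(u)$ and
$$\|u\|\le2\Gamma\ell\,(\varepsilon+2\delta\|\hat r\|).$$
By Lemma 4, $\pi(s)=x_c(e(s)+\gamma\mathsf Pu(s))$ is an MPE with value $\hat V+u$. The bound on strategies follows because $x_c$ is Lipschitz.

**Part (b).** Choose $1<\varrho_-<\varrho<\varrho_+<\varrho_-^2$, and a constant $C$ with $\Lambda_k\le C\varrho_+^k$ for all $k$. Put
$$C'=4C\ell\sum_{k\ge1}\varrho_+^{k-1}\varrho_-^{-2k}<\infty,$$
and fix $b>0$ with $C'b\le1/(2N)$. Since $\Lambda_n\varrho_-^{-n}\to\infty$, there are arbitrarily large $n$ with
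$$\Lambda_k\le\Lambda_n\,\varrho_-^{k-n}\qquad\text{for all }k\le n. \tag{10}$$
Fix such an $n$, and put $\varepsilon=b/\Lambda_n$.

We build a true game that remembers its first $n$ moves. Its states are those of $\hat{\mathcal S}$, together with all paths $p=(c_0,a_0,\dots,c_k)$ of length $k\le n$. A path belongs to the cell of its last state and has the rewards of that state. Under action $a$, the next cell $c'$ is drawn from $\hat{\mathsf P}$. A path of length less than $n$ moves to $(p,a,c')$, and every other state moves to $c'\in\hat{\mathcal S}$. At each path of length $n$, add a constant $u_0(p)/(1-\gamma)$ to the reward, where $|u_0(p)|\le\varepsilon$. Then $\hat{\mathscr G}$ is an $(\varepsilon/(1-\gamma),0)$-approximation of this game.

Our matrix norm is the largest absolute row sum. So, for some $c_0$ and $i$, the $i$th rows of the matrix products contribute at least $\Lambda_n/N$ to the sum defining $\Lambda_n$. Let $u_0(p)$ be $\varepsilon$ times the signs of the $i$th row of the product along $p$. Extending $u_0$ by zero, we get $|J^nu_0|\ge b/N$ at the path $(c_0)$.

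Suppose that $\pi$ is an MPE uniformly within $\eta$ of $\hat\pi$. By Lemma 4,
$$\|V_\pi-\hat V\|\le C''(\eta+\varepsilon), \tag{11}$$
where $C''$ depends only on $\hat{\mathscr G}$. Take $\eta$ small, independently of $n$, and take $n$ large. Then the right side of (11) is below $\min\{\rho_0,b/(2N)\}$. Since $\hat\pi$ is isolated, $\pi=\hat\pi$ on $\hat{\mathcal S}$. By local uniqueness, $\pi$ lies on the branches $x_c$ at all paths.

It follows that $V_\pi-\hat V=u_0$ on paths of length $n$. Let $u_k$ equal $V_\pi-\hat V$ on paths of length $n-k$, and zero elsewhere. Then $\|u_{k+1}-Ju_k\|\le\ell\|u_k\|^2$.

We show by induction that $\|u_k\|\le2b\varrho_-^{k-n}$. By (9) and (10), $\|J^ku_0\|\le b\varrho_-^{k-n}$. The induction hypothesis gives
$$\|u_k-J^ku_0\|\le\sum_{j<k}C\varrho_+^{k-1-j}\cdot4\ell b^2\varrho_-^{2(j-n)}\le C'b^2\varrho_-^{2(k-n)}\le\frac{b}{2N}\,\varrho_-^{k-n}.$$
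This completes the induction. At $k=n$ it also gives $\|u_n\|\ge b/(2N)$, which contradicts (11). Since $\varepsilon\to0$ as $n\to\infty$, the MPE $\hat\pi$ is not robust to refinement.

Part (c) is proved in Appendix B. ∎

## 5 Examples

### 5.1 Spurious equilibria that survive every refinement of the grid

Let $\mathcal S$ consist of three disjoint copies $I_1,I_2,I_3$ of $[0,1]$, and let $\mu$ be uniform. Let $\mathcal A^1=\{-1,0,1\}$ and $\mathcal A^2=\{-1,1\}$.

- On $I_3$, rewards are zero and the next state is uniform on $I_3$.
- On $I_2$, both players receive $-3$ if $a^1=0$, receive $a^1$ if $a^1=a^2$, and receive $-2$ otherwise. The next state is uniform on $I_3$.
- At $s\in I_1$, player 1 receives zero. Player 2 receives 3 if $a^1=0$, and zero otherwise. The next state has Lebesgue density $\frac12(1+a^1\mathbf 1\{t\le s\})$ at $t\in I_2$, and the remaining mass is uniform on $I_3$.

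Assumptions (A1) and (A2) hold. Backward induction gives an MPE for every reward.

The one-shot game on $I_2$ has equilibrium payoffs $1$, $-1$, and $-5/4$. So in any MPE, $V^1\ne0$ throughout $I_2$. Put $W(s)=\int_0^sV^1(t)\,dt$, integrating over $I_2$. The derivative of $W$ vanishes almost everywhere on $\{W=0\}$, so this set is null. At $s\in I_1$, action $a^1$ gains $\gamma a^1W(s)/2$ over action 0. Hence, at almost every state of $I_1$, action 0 is not used and $V^2\le1-\gamma$.

Now split $I_1$ into $n$ equal cells and each other interval into $2n$. Evaluate the model at left endpoints. Play $(1,1)$ and $(-1,-1)$ on alternate cells of $I_2$. Then $W(k/n)=0$ for all $k$, so playing $a^1=0$ throughout $I_1$ gives an exact MPE of the model. Its true value on $I_1$ is $V^2=3(1-\gamma)$. For every $n$, this exceeds the value of every true MPE by at least $2(1-\gamma)$, almost everywhere on $I_1$.

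### 5.2 An open set of models with no robust equilibrium

Take one state, actions $a^1,a^2\in\{-1,1\}$, and rewards
$$\hat r^1(a)=a^1a^2+\beta a^2,\qquad\hat r^2(a)=-a^1a^2 .$$
This is matching pennies with an externality $\beta$, which affects no best reply. The unique MPE is uniform mixing.

If player 1's payoff in a nearby one-shot game is $g_0+g_1a^1+g_2a^2+g_{12}a^1a^2$, her equilibrium payoff is $g_0-g_1g_2/g_{12}$. The same formula holds for player 2. Differentiating gives
$$H_a=\tfrac14\operatorname{diag}(1-\beta a^1,\,1),\qquad\varrho=\gamma\max_i\sum_a|H_a^{ii}|=\gamma\max\{1,|\beta|\}.$$
The matrices remain diagonal for nearby rewards, so $\varrho$ is continuous there. Thus, when $\gamma|\beta|>1$, there is an open set of models whose only MPE is not robust to refinement.

Nearby one-shot games have unique equilibria. So, for small $b$, the induction in Sec. 4.6 shows that the true games built there have a unique MPE. Its value stays a fixed distance from the value of $\hat\pi$ as the modeling error tends to zero.

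### 5.3 Wasserstein approximations

Let the next state be uniform on $[0,1]$, whatever the current state and actions. Let the reward be a prisoner's dilemma that pays 3 for mutual cooperation, 1 for mutual defection, and 4 and 0 otherwise. The only MPE is to always defect.

Split $[0,1]$ into $2n$ equal cells. In the model, move to a uniformly chosen even cell if the two actions agree, and to a uniformly chosen odd cell otherwise. The Wasserstein error is at most $1/n$.

Consider cooperating on even cells and defecting on odd ones. The values in the model are $3$ and $1+2\gamma$. Deviating at an even cell yields $4-3\gamma+2\gamma^2$, which is less than 3 for $\gamma>1/2$. Deviating at an odd cell yields $\gamma(1+2\gamma)$, which is also a loss. So this profile is a strict MPE of the model, with a margin independent of $n$, and it persists on an open set of rewards. In the true game, defecting at an even cell gains at least $1-\gamma$.

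The rewards and the model transitions here do not depend on the state. Restricted to a finite grid, the example therefore also shows that the instance independent Wasserstein bound of Subramanian et al. (2021, Corollary 2) needs a further assumption: it would give $\alpha=0$.

## 6 Conclusion

We have studied when an equilibrium of a finite model approximates an exact equilibrium of the true game. For a generic game with continuous transition densities, all sufficiently fine models describe the equilibrium payoffs correctly. For a fixed model, a guarantee based only on the modeling errors exists when the amplification rate is below one and, for almost all models, only then.

Theorem 1 gives no rate of convergence, its notion of genericity is topological, and it excludes atoms in the transition law. We do not know whether it holds with atoms, or for almost every reward under a natural random perturbation. Theorem 2 leaves the boundary case $\varrho=1$ undecided.

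## Appendix A: Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* The Bellman operator of a profile is a monotone $\gamma$-contraction whose fixed point is the value. The operator of $\pi$ moves $V$ by at most $\beta$. After any deviation by player $i$, the operator raises $V^i$ by at most $\beta+\beta'$. This proves the first two claims.

For the converse, let player $i$ switch to a best reply in $Q_\pi(s)$ at the single state $s$. The new operator does not decrease $V^i_\pi$. By monotonicity, the gain at $s$ is at least the one-shot gain. ∎

*Proof of Lemma 5.* (a) By (A1), the functions $\mathsf PV$ with $\|V\|\le M$ are bounded and equicontinuous, so the Arzelà–Ascoli theorem applies. The densities are a continuous image of $\mathcal S\times\mathcal A$ in $L^1(\mu)$. They are therefore compact, and hence uniformly integrable.

(b) Put $f(s)=|Q_{\pi'}(s,\pi(s))-Q_{\pi'}(s,\pi'(s))|$. Then $|V_\pi-V_{\pi'}|\le\|Q_\pi-Q_{\pi'}\|+f$, and so
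$$(1-\gamma)\|Q_\pi-Q_{\pi'}\|\le\gamma\|\mathsf Pf\| .$$
All action-value functions lie in one compact set. Hence the bounded function $f$ tends to zero in measure, uniformly as $D(\pi,\pi')\to0$. By (a), both $\|\mathsf Pf\|$ and $\int f\,d\mu$ tend to zero.

(c) Let $h\le1$. The function $Q=(1-\gamma)r+\gamma\mathsf P\hat V_{\hat\pi}$ lies in the compact set $\mathcal K=(1-\gamma)r+\gamma K_{\|r\|+1}$. On $\mathcal S\times\hat{\mathcal A}$ it is within $\beta=(2\|r\|+3)h$ of the model's action-value function. Apply Lemma 4 with $\beta'=2\beta+\omega_{\mathcal K}(h)$.

(d) Let $\pi$ be the limit. Along a subsequence, $Q_{\pi_k}\to Q$ uniformly. Then $V_{\pi_k}\to V:=Q(\cdot,\pi(\cdot))$ almost everywhere, so $Q=(1-\gamma)r+\gamma\mathsf PV$. By Lemma 4, $\pi(s)\in\operatorname{NE}(Q(s))$ almost everywhere.

The correspondence $s\mapsto\operatorname{NE}(Q(s))$ has nonempty values and a compact graph, so it has a Borel selection. Use this selection to redefine $\pi$ and $V$ on the exceptional null set. By (A2), $\mathsf PV$ does not change. Lemma 4 shows that $\pi$ is an MPE. ∎

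## Appendix B: Proof of Theorem 2(c)

We use standard facts on stratification and dimension of semialgebraic sets (Bochnak et al., 1998). Let $k=N|\mathcal A|$ be the dimension of the space of one-shot games. The graph $\mathcal E=\{(g,x):x\in\operatorname{NE}(g)\}$ is semialgebraic and has dimension $k$ (Kohlberg and Mertens, 1986).

Outside a semialgebraic subset $\mathcal E_0$ of smaller dimension, $\mathcal E$ is locally an analytic $k$-manifold on which the projection to $g$ has constant rank. If the rank is $k$, then $x$ is smooth. If the rank is smaller, a neighborhood of $(g,x)$ in $\mathcal E$ projects to a null set. In that case $x$ is *inessential*: arbitrarily small perturbations of $g$ have no equilibrium in a fixed neighborhood of $x$.

Define a semialgebraic map on $\mathcal E^{\hat{\mathcal S}}\times(0,1)$ by
$$\Psi(Q,x,\gamma)=\Big(\frac{Q-\gamma\hat{\mathsf P}V}{1-\gamma},\ \gamma\Big),\qquad V(c)=Q(c,x(c)).$$
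By Lemma 4, its fiber over $(\hat r,\gamma)$ corresponds to the MPEs of that game. The domain and the target have the same dimension. So almost every fiber is finite and has no point with a coordinate in $\mathcal E_0$.

The points whose coordinates are all smooth are covered by countably many charts $(Q,\gamma)$, in which $\Psi$ is $C^1$. In each chart, $\varrho$ equals $\gamma$ times a Borel function of $Q$. The set $\{\varrho=1\}$ is therefore null, by Fubini's theorem, and so is its image under $\Psi$.

Fix $(\hat r,\gamma)$ outside these null sets, and let $\hat\pi$ be an MPE. It is isolated and $\varrho(\hat\pi)\ne1$. If $\varrho(\hat\pi)<\infty$, parts (a) and (b) give the result.

If $\varrho(\hat\pi)=\infty$, some $\hat\pi(c)$ is inessential. Add a copy of the state $c$ that is never entered, and perturb its reward by $u/(1-\gamma)$. Any MPE near $\hat\pi$ equals $\hat\pi$ on $\hat{\mathcal S}$, so it must play an equilibrium of $\hat Q(c)+u$ at the copy. For some arbitrarily small $u$, no such equilibrium is near $\hat\pi(c)$. So $\hat\pi$ is not robust to refinement. ∎
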